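# On the exact worst-case order of the error in the Diliberto–Straus leveling process

Claude

*Autonomous unpublished manuscript*

## 1. The problems

Let $z$ be a bounded real function on the square $R=[0,1]^2$, let $\|\cdot\|$ be the supremum norm, and put
$$\mu[z]=\inf_{g,h}\|z(x,y)-g(x)-h(y)\|.$$
Write $\operatorname{mid}f=\frac12(\sup f+\inf f)$. The *leveling process* is defined by $z_0=z$ and $z_n=z_{n-1}-g_n$, where
$$g_n(x)=\operatorname{mid}_y z_{n-1}(x,y)\quad(n\text{ odd}),\qquad g_n(y)=\operatorname{mid}_x z_{n-1}(x,y)\quad(n\text{ even}).$$
The main theorem of Diliberto and Straus [4] says that $\|z_n\|$ decreases to $\mu[z]$, and that $\mu[z]$ is the supremum of the alternating means of $z$ over closed polygons with sides parallel to the axes. It leaves two problems open.

**Problem (A).** How fast does $e_n[z]=\|z_n\|-\mu[z]$ tend to zero?

**Problem (B).** Do the functions $z_n$ converge, and how fast?

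In [4] a bound of order $\|z\|/\log n$ is stated for the single corrections $g_n$, and geometric decay is reported in examples. Aumann [3] proved that $z_n$ converges uniformly when $z$ is continuous, without a rate. Von Golitschek and Cheney [6] showed by example that the process can be slow. The extensions of the theorem by Golomb [7] and by Asgarova and Ismailov [2] are qualitative. On a finite grid the process is a case of max-norm matrix balancing, for a variant of which Schulman and Sinclair [9] proved a rate depending on the size of the matrix. We know of no earlier estimate of $e_n$ in terms of the smoothness of $z$.

We measure smoothness by the second modulus in the variable $x$ alone:
$$\omega(z;t)=\sup\{|z(x-h,y)-2z(x,y)+z(x+h,y)|:\ 0\le h\le t,\ (x\pm h,y)\in R\}.$$
Our answer to Problem (A) is that, for every bounded $z$ and every $n\ge3$,
$$e_n[z]\le \frac{C}{\sqrt n}\ \inf_{n^{-1/2}\le t\le1}\frac{\omega(z;t)}{t}\le C\,\omega(z;n^{-1/2}),$$
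with $C$ absolute (Theorem 1). The first bound is sharp, up to absolute constants, on every class $\{z:\omega(z;\cdot)\le\Omega\}$ with $\Omega(t)/t^2$ nonincreasing (Theorem 2). For $\Omega(t)=t^s$ the worst error therefore has order $n^{-1/2}$ when $0\le s\le1$, and order $n^{-s/2}$ when $1\le s\le2$. No further smoothness guarantees a better rate: for an explicit trigonometric polynomial, $e_n$ has exact order $1/n$ (Theorem 3).

Our answer to Problem (B) is partial. If $z$ has Hölder continuous first derivatives, then $z_n$ converges at a power rate (Theorem 4), whereas no rate holds uniformly on the Lipschitz class. We do not determine the best exponent in Theorem 4.

## 2. The role of open paths

Write $w\sim z$ if $w-z$ is the sum of a bounded function of $x$ and a bounded function of $y$. Let $X$ and $Y$ be disjoint copies of $[0,1]$, whose points we call vertices. A function $w$ on $R$ gives weights to the directed edges between $X$ and $Y$:
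$$w(x\to y)=w(x,y),\qquad w(y\to x)=-w(x,y).$$
A *path* $P=(a_0,\dots,a_k)$ alternates between $X$ and $Y$ and may repeat vertices. Its length is $|P|=k\ge0$, and its weight is $w(P)=\sum_i w(a_{i-1}\to a_i)$. The closed paths correspond to the polygons of [4], and the polygon functional is
$$\Pi=\Pi[z]=\sup\{z(P)/|P|:\ P\text{ closed},\ |P|>0\}.$$
A closed path has the same weight for all $w\sim z$. Hence $\Pi\le\mu[z]\le\|z_n\|$. We shall estimate
$$E_n=\|z_n\|-\Pi\ \ge\ e_n[z]\ \ge\ 0,$$
so the theorem of [4] will be a consequence and is not assumed.

Put $\operatorname{out}_w(a)=\sup_b w(a\to b)$ and $\operatorname{in}_w(a)=\sup_b w(b\to a)$. Let $V_n=X$ for odd $n$ and $V_n=Y$ for even $n$. For $a\in V_n$, step $n$ subtracts
$$q_n(a)=\tfrac12\big(\operatorname{out}_{z_{n-1}}(a)-\operatorname{in}_{z_{n-1}}(a)\big)$$
from each edge leaving $a$ and adds it to each edge entering $a$. Consequently
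$$\|z_n\|=\tfrac12\sup_{a\in V_n}\big(\operatorname{out}_{z_{n-1}}(a)+\operatorname{in}_{z_{n-1}}(a)\big)\le\|z_{n-1}\|.\tag{1}$$

For $w\sim z$, call $w(P)-|P|\Pi$ the *surplus* of $P$. Closed paths have surplus at most $0$. Let $B[w]\ge0$ be the supremum of the surplus over all paths of even length, closed or not.

The proof alternates between two estimates. Leveling spreads surplus as a random walk does, so a small $B[z_m]$ makes later errors small. Conversely, if $z$ is smooth and $E_m$ is small, then a path that returns near one of its vertices can be closed cheaply, and this makes $B[z_m]$ small.

The first estimate is related to the backtracking strategy for tug-of-war [8]; see [1] for the associated midrange iteration. The second, and Lemma 6 below, are in the spirit of the Sard-type arguments of weak KAM theory [5]. No result of those papers is used.

## 3. The main theorem

In this section $z$ is bounded and $\omega(t)=\omega(z;t)$.

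**Lemma 1.** *For $m\ge0$ and $n\ge1$ we have $E_{m+n}\le B[z_m]/(2\sqrt n)$.*

*Proof.* Let $b_k(j)$ be the supremum of $z_k(P)-2j\Pi$ over paths of length $2j$ with both ends in $V_k$. Then $b_k(0)=0$, and $b_k(1)=2E_{k+1}$ by (1).

Let $j,k\ge1$, and let $P$ be such a path, from $a$ to $a'$. With $w=z_{k-1}$,
$$\begin{aligned}z_k(P)&=w(P)-q_k(a)+q_k(a')\\
&=\tfrac12\big[w(P)+\operatorname{in}_w(a)+\operatorname{out}_w(a')\big]+\tfrac12\big[w(P)-\operatorname{out}_w(a)-\operatorname{in}_w(a')\big].\end{aligned}$$
The first bracket is the supremum of the weights of the paths obtained by adding one edge at each end of $P$. The second is at most the weight of $P$ with its first and last edges deleted. All these paths have their ends in $V_{k-1}$, so
$$b_k(j)\le\tfrac12b_{k-1}(j+1)+\tfrac12b_{k-1}(j-1).$$
Iterating gives $b_{m+r}(1)\le p_rB[z_m]$, where $p_r$ is the probability that a simple random walk started at $1$ avoids $0$ for $r$ steps. By the reflection principle,
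$$p_r=2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}.$$
Take $r=n-1$. ∎

**Lemma 2.** *If $w\sim z$ and $\|w\|\le\Pi+\varepsilon$, then for every integer $N\ge1$,*
$$B[w]\le N\big(22\varepsilon+8\,\omega(1/(2N))\big).$$

*Proof.* Write $\omega$ for $\omega(1/(2N))$. Every edge has surplus at most $\varepsilon$. Consider first a path $(y_0,x_1,y_1,\dots,x_k,y_k)$ with ends in $Y$. Its surplus is $\sum d_i$, where $d_i=f_i(x_i)$ and
$$f_i(x)=w(y_{i-1}\to x)+w(x\to y_i)-2\Pi\le2\varepsilon .$$
The function $f_i$ differs from $z(x,y_i)-z(x,y_{i-1})$ by a constant. Its second differences of step at most $1/(2N)$ are therefore bounded by $2\omega$.

Call $i$ *positive* if $d_i>0$. For such an $i$, let $\xi_i$ be a point of $\{0,1/N,\dots,1\}$ nearest to $x_i$. Then $2x_i-\xi_i\in[0,1]$, and
$$f_i(\xi_i)\ge2f_i(x_i)-f_i(2x_i-\xi_i)-2\omega\ge-2\varepsilon-2\omega .$$
So each of the edges $y_{i-1}\to\xi_i$ and $\xi_i\to y_i$ has surplus at least $-3\varepsilon-2\omega$.

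Suppose that $i<j$ are positive and $\xi_i=\xi_j=\xi$. The closed path $(\xi,y_i,x_{i+1},\dots,y_{j-1},\xi)$ has surplus at most $0$. Hence $\sum_{i<l<j}d_l\le6\varepsilon+4\omega$, and
$$\sum_{i\le l\le j}d_l\le10\varepsilon+4\omega .$$
The last inequality also holds when $i=j$.

Take the first positive index $i$ and the last positive index $j$ with $\xi_j=\xi_i$. Form the block $[i,j]$, and repeat with the indices beyond $j$. Different blocks use different grid points, so there are at most $N+1$ blocks. Outside the blocks $d_l\le0$. Thus the surplus is at most $(N+1)(10\varepsilon+4\omega)$.

A path of positive length with ends in $X$ reduces to this case on deleting its end edges, at a cost of at most $2\varepsilon$. Since $N+1\le2N$, the lemma follows. ∎

The next lemma starts the induction.

**Lemma 3.** *We have $E_3\le9\,\omega(1/2)$.*

*Proof.* Suppose first that $z=a(y)+x\,d(y)$. Subtracting a multiple of $x$ changes neither $z_1$ nor $\Pi$, so we may assume $\sup d=-\inf d=D$. Rectangles with sides on $x=0$ and $x=1$ give $\Pi\ge D/2$.

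The function $g_1$ is $D$-Lipschitz. Put $H(p)=\operatorname{mid}_x(px-g_1(x))$. Since $0\le x\le1$, both $H(p)$ and $p-H(p)$ are nondecreasing. For $p=\pm D$ the function $px-g_1(x)$ is monotone, so
$$H(\pm D)=\tfrac12\big(\pm D-g_1(0)-g_1(1)\big).$$
Thus $H(p)$ and $p-H(p)$ each increase by $D$ on $[-D,D]$. Now
$$z_2(x,y)=x\big(d(y)-H(d(y))\big)-(1-x)H(d(y))-g_1(x).$$
For each $x$ this has oscillation at most $D$ in $y$. Hence $\|z_3\|\le D/2$ and $E_3=0$.

For general $z$ put $\ell=(1-x)z(0,y)+xz(1,y)$ and $r=z-\ell$. For $x\le\frac12$ we have $2|r(x,y)|\le|r(2x,y)|+\omega(1/2)$, and symmetrically for $x\ge\frac12$. This gives Whitney's inequality $\|r\|\le\omega(1/2)$. A leveling step at most doubles the distance between two functions, and $|\Pi[z]-\Pi[\ell]|\le\|r\|$. Therefore $E_3\le8\|r\|+\|r\|$. ∎

**Theorem 1.** *Let $z$ be bounded on $R$. If $n\ge3$ and $n^{-1/2}\le t\le1$, then*
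$$0\le\|z_n\|-\mu[z]\le\|z_n\|-\Pi[z]\le10^6\,\frac{\omega(z;t)}{t\sqrt n}.$$

*Proof.* Put $\omega_k=\omega(2^{-k-1})$. The standard inequality $\omega(2t)\le4\omega(t)$ gives $\omega_k\le4\omega_{k+1}$. Let $m_0=3$ and $m_{k+1}=m_k+46^2\,4^k$, so that $m_k\le706\cdot4^k$.

We claim that $E_{m_k}\le9\omega_k$. For $k=0$ this is Lemma 3. If it holds for $k$, then Lemmas 1 and 2, with $N=2^k$, give
$$E_{m_k+r}\le\frac{2^k(11E_{m_k}+4\omega_k)}{\sqrt r}\le\frac{103\cdot2^k\omega_k}{\sqrt r}\qquad(r\ge1).\tag{2}$$
In particular $E_{m_{k+1}}\le\frac{103}{46}\omega_k\le9\omega_{k+1}$. So the claim and (2) hold for all $k$.

If $n\ge1412$, take the largest $k\ge0$ with $2^k\le\min(1/t,\sqrt{n/1412})$. Then $n-m_k\ge n/2$. Also $2^{-k-1}<38t$, so $\omega_k\le4^6\omega(t)$. By (2),
$$E_n\le146\cdot4^6\,\frac{\omega(t)}{t\sqrt n}.$$
If $3\le n<1412$, then $32t>\frac12$ and $t\sqrt n<38$, so
$$E_n\le9\,\omega(1/2)\le9\cdot4^5\cdot38\,\frac{\omega(t)}{t\sqrt n}.$$
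Both constants are less than $10^6$. ∎

Taking $t=1$ recovers $\lim\|z_n\|=\mu[z]=\Pi[z]$. Taking $t=n^{-1/2}$ gives the following.

**Corollary.** *If $z$ is bounded, $1\le s\le2$ and $\omega(z;t)\le Lt^s$ for $0<t\le1$, then $e_n[z]\le10^6Ln^{-s/2}$ for $n\ge3$.*

No regularity in $y$ is required. We have not tried to optimize the constants.

## 4. The extremal cases

Let $c$ be a continuous even function of period $\frac12$, nondecreasing on $[0,\frac14]$, with $c(t)=o(t)$ as $t\to0$. Define $F$ by
$$F(t)=c(\tfrac14)-c(t)\quad(|t|\le\tfrac14),\qquad F(t+\tfrac12)=-F(t).$$
Then $F$ is even and $|F|=F(0)-c$. For $a>0$ put
$$\tau(a)=\max\{t\in[0,\tfrac14]:\ c(t)\le8\pi at\}.$$
Choose $A>0$ with $\tau(A)<\frac1{16}$, and define a positive nonincreasing sequence by
$$A_0=A,\qquad A_{n+1}=A_n\cos\big(8\pi\tau(A_n)\big).$$

**Lemma 4.** *For $z=F(x-y)+A\sin4\pi y$, the functions $z_n$ converge uniformly to $z_\infty=F(x-y)$, and*
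$$\|z_n-z_\infty\|\ge A_n,\qquad e_n[z]\ge4A_nt-\tfrac12c(t)\quad\text{for }t=\tfrac1{8k},\ k=1,2,\dots$$

*Proof.* For continuous $v$ of period $\frac12$, put
$$Q^+v(x)=\max_t\,\big(v(x+t)-c(t)\big),\qquad Q^-v(x)=\min_t\,\big(v(x+t)+c(t)\big),$$
and let $T=\frac12(Q^++Q^-)$. Shifting $y$ by $\frac12$ reverses the sign of $F(x-y)$ and preserves $v(y)$. So the maximum and minimum over $y$ of $F(x-y)+v(y)$ are $Q^\pm v(x)\pm F(0)$. Also $Q^\pm(-v)=-Q^\mp v$.

Let $v_{-1}=0$, $v_0(x)=A\sin4\pi x$ and $v_n=T^nv_0$. By induction,
$$z_n=F(x-y)+\begin{cases}v_n(y)-v_{n-1}(x),&n\text{ even},\\ v_{n-1}(y)-v_n(x),&n\text{ odd}.\end{cases}\tag{3}$$
Moreover $2\|z_{n+1}\|=2F(0)+\max(Q^+v_n-Q^-v_n)$. Since $\mu[z]\le F(0)$ and $Q^-v_n\le v_n$,
$$2e_n\ge2e_{n+1}\ge v_n(x+t)-v_n(x)-c(t)\qquad\text{for all }x,t.\tag{4}$$
Each $v_n$ is odd, has period $\frac12$ and is $4\pi A$-Lipschitz, because $T$ preserves these properties.

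We claim that on $[0,\frac14]$,
$$v_n\ge A_n\varphi,\qquad\text{where }\varphi(x)=\max\{0,\cos8\pi(x-\tfrac18)\}.\tag{5}$$
This holds for $n=0$, since $\sin4\pi x=\cos4\pi(x-\frac18)$. Assume it for $n$, and let $x\in[0,\frac14]$.

Choose $y\in[-\frac14,\frac14]$ with $Q^-v_n(x)=v_n(y)+c(y-x)$. Modulo $\frac12$, the point $|y|$ is at least as near to $x$ as $y$ is, so $c(|y|-x)\le c(y-x)$. Using $|y|$ in $Q^+$ gives
$$2v_{n+1}(x)\ge v_n(|y|)+v_n(y)\ge0 .$$
This proves (5) for $n+1$ wherever $\varphi(x)=0$.

Now let $x\in[\frac1{16},\frac3{16}]$. A minimizer $t\in[-\frac14,\frac14]$ in $Q^-v_n(x)$ satisfies $c(t)\le4\pi A|t|$, and so $|t|<\frac1{16}$. Thus
$$Q^-v_n(x)\ge\min_{|t|\le1/16}\big(A_n\varphi(x+t)+c(t)\big).$$
Let $t_*$ attain the last minimum. Comparison with $t=0$ gives $c(t_*)\le8\pi A_n|t_*|$, so $|t_*|\le\tau(A_n)$. Using $-t_*$ in $Q^+$, we obtain
$$v_{n+1}(x)\ge\tfrac12A_n\big(\varphi(x+t_*)+\varphi(x-t_*)\big)\ge A_n\cos(8\pi t_*)\,\varphi(x)\ge A_{n+1}\varphi(x).$$
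This proves (5).

We now have $v_n(0)=0$ and $v_n(\frac18)\ge A_n$. With (3), this gives the first inequality of the lemma. On one of $k$ equal subintervals of $[0,\frac18]$ the increment of $v_n$ is at least $A_n/k=8A_nt$, and (4) gives the second.

Finally, (4) gives $\|v_n\|=\max_{[0,1/4]}v_n\le k\big(2e_n+c(1/(4k))\big)$ for every $k$. Let $n\to\infty$, using Theorem 1, and then let $k\to\infty$. Thus $v_n\to0$ uniformly. ∎

**Theorem 2.** *Let $\Omega:(0,1]\to(0,\infty)$ be such that $\Omega(t)/t^2$ is nonincreasing. For $n\ge3$ put $\kappa_n=\inf_{n^{-1/2}\le t\le1}\Omega(t)/t$. Then*
$$10^{-7}\frac{\kappa_n}{\sqrt n}\le\sup\big\{e_n[z]:\ \omega(z;t)\le\Omega(t)\text{ for }0<t\le1\big\}\le10^6\frac{\kappa_n}{\sqrt n}.$$
*The supremum may be taken over bounded $z$ or over continuous $z$.*

*Proof.* The upper bound is Theorem 1. For the lower bound fix $n$, put $\delta=1/(32\sqrt n)$ and $A=\frac1{60}$, and let
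$$c(t)=\frac{t^2}{2\delta}\quad(|t|\le\delta),\qquad c(t)=|t|-\frac\delta2\quad(\delta\le|t|\le\tfrac14).$$
Since $8\pi A<\frac12$, we have $\tau(A)\le\delta$. Also $\cos8\pi\delta\ge1-1/(2n)$, so
$$A_n\ge A/2=\tfrac1{120}.\tag{6}$$
Choose $t=1/(8k)$ in $[\delta/30,\delta/15]$. Then $c(t)\le t/30$, and the function $z$ of Lemma 4 satisfies $e_n[z]\ge t/60\ge\delta/1800$.

We have $|F'|\le1$, and $F'$ is $\delta^{-1}$-Lipschitz. Hence $\omega(z;t)\le32\min(t,\sqrt n\,t^2)$. On the other hand,
$$\Omega(t)\ge\kappa_n\min(t,\sqrt n\,t^2).$$
For $t\ge n^{-1/2}$ this follows from the definition of $\kappa_n$. For smaller $t$ it follows from $\Omega(t)\ge nt^2\,\Omega(n^{-1/2})$. So $\kappa_nz/32$ belongs to the class. By homogeneity its error is at least $\kappa_n/(1800\cdot32^2\sqrt n)$. ∎

For $\Omega(t)=t^s$ with $1<s\le2$, a single function serves for all $n$.

**Theorem 3.** *Let $1<s\le2$. There are a function $z$, with first derivatives Hölder continuous of order $s-1$, and a constant $\gamma>0$ such that*
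$$e_n[z]\ge\gamma\,n^{-s/2},\qquad\|z_n-\lim_m z_m\|\ge\gamma\,n^{-(s-1)/2}\qquad(n\ge1).$$
*For $s=2$ one may take*
$$z(x,y)=\cos2\pi(x-y)+\tfrac1{30}\sin4\pi y,$$
*and for this function $e_n[z]$ has exact order $1/n$.*

*Proof.* For $s<2$ take $c(t)=|t|^s$ on $[-\frac14,\frac14]$, and take $A$ small. For $s=2$ take $c(t)=1-|\cos2\pi t|$ and $A=\frac1{30}$. In the latter case $c(t)\ge16t^2$ on $[0,\frac14]$, so $\tau(A)\le\pi/60<\frac1{16}$.

In both cases $z$ has the stated smoothness, and $t^s\le c(t)\le20t^s$ on $[0,\frac14]$. Put $\beta=2/(s-1)$, so that $\tau(a)^2\le(8\pi a)^\beta$. The angles $8\pi\tau(A_n)$ are at most $8\pi\tau(A)<\pi/2$. Hence, for some $K$ independent of $n$,
$$A_{n+1}^{-\beta}\le A_n^{-\beta}(1+KA_n^\beta)=A_n^{-\beta}+K.$$
Thus $A_n\ge(A^{-\beta}+Kn)^{-(s-1)/2}$.

In Lemma 4 take the largest $t=1/(8k)$ with $20t^{s-1}\le4A_n$. This $t$ is comparable to $A_n^{1/(s-1)}$, and $e_n\ge2A_nt$. Both lower bounds follow. The matching upper bound for $e_n$ is the corollary to Theorem 1. ∎

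## 5. Further discussion of the iterates

We turn to Problem (B). The function built for a given $n$ in the proof of Theorem 2, before rescaling, has norm and partial derivatives bounded by $2$. By (6) and Lemma 4, it satisfies $\|z_n-z_\infty\|\ge\frac1{120}$. So there is no uniform rate on the Lipschitz class. Any Hölder condition on the derivatives restores one.

**Theorem 4.** *Let $1<s\le2$. Suppose that $|z|,|\partial_xz|,|\partial_yz|\le1$ on $R$ and that*
$$|\partial_xz(x,y)-\partial_xz(x',y)|\le|x-x'|^{s-1},\qquad|\partial_yz(x,y)-\partial_yz(x,y')|\le|y-y'|^{s-1}.$$
*Then $z_n$ has a uniform limit $z_\infty$ and, with $C$ absolute,*
$$\|z_n-z_\infty\|\le C\,n^{-(s-1)/(2s+2)}\qquad(n\ge1).$$

We shall prove the estimate on finite grids, with constants independent of the grid. In Lemmas 5–7, $X$ and $Y$ are therefore finite subsets of the two copies of $[0,1]$, and leveling is performed on $X\times Y$. We begin with an auxiliary bound on the corrections.

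**Lemma 5.** *For $n\ge2$ we have $\|g_n\|\le4\|z\|/\sqrt n$.*

*Proof.* Write $z_n(a,b)$ for the value at the point with coordinates $a,b$, taken in either order. For $b\in V_n$ put
$$H_n(b)=\max_a|z_{n-1}(a,b)|=|g_n(b)|+\max_a|z_n(a,b)|.$$
Fix $n\ge2$ and $a\in V_{n+1}$. Changing the sign of $z$ if necessary, assume $G=g_{n+1}(a)\ge0$, and put $H=H_{n+1}(a)$. Then $z_n(a,\cdot)$ has maximum $H$ and minimum $2G-H$. The extremes of $z_{n-1}(a,\cdot)$ are $\pm S$ for some $S\ge0$.

Put $r=H-S$ and $r_+=\max(r,0)$. Choose $b,b'$ with $z_n(a,b)=H$ and $z_{n-1}(a,b')=-S$. Since $-g_n=z_n-z_{n-1}$,
$$|g_n(b)|\ge r_+,\qquad|g_n(b')|\ge2G-r,\qquad H_n(b)\ge H+r_+,\qquad H_n(b')\ge H-r\ge0.$$
The mean of $H_n^2$ over $b,b'$ is thus at least $H^2+r^2/2$. The mean of $g_n^2$ is at least $G^2$, and at least $9G^2/8$ if $r\le G/2$. So, whether $r\le G/2$ or not, for every $\lambda\ge1$ the mean of $H_n^2+\lambda g_n^2$ is at least $H^2+(\lambda+\frac18)G^2$.

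It follows that $\max_{V_n}\big(H_n^2+\frac{n+6}8g_n^2\big)$ is nonincreasing for $n\ge2$. At $n=2$ it is at most $2\|z\|^2$. ∎

In particular, any limit point of $(z_n)$ on $X\times Y$ is equivalent to $z$ and is *level*, meaning that $\operatorname{out}=\operatorname{in}$ at every vertex.

By an *$\varepsilon$-maximizer* of a function we mean a point at which it is within $\varepsilon$ of its maximum.

**Lemma 6.** *Let $z$ be as in Theorem 4, let $u,v:Y\to\mathbb R$, and let $\varepsilon>0$. Let $W$ be the set of values $v(y)$ such that, for some $x\in[0,1]$, the point $y$ is an $\varepsilon$-maximizer on $Y$ of both $z(x,\cdot)+u$ and $z(x,\cdot)+u+v$. Then the $\varepsilon$-neighborhood of $W$ has measure at most $24\max(\varepsilon,\varepsilon^{1-1/s})$.*

*Proof.* Take two such pairs $(x,y)$ and $(x',y')$, and let $p,p'$ be the values of $\partial_xz$ at them. For $U=u$ and for $U=u+v$,
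$$z(x',y)-z(x',y')-\varepsilon\le U(y')-U(y)\le z(x,y)-z(x,y')+\varepsilon .$$
Subtracting and using Taylor's formula, we get
$$0\le|v(y')-v(y)|\le(p'-p)(x'-x)+2|x'-x|^s+2\varepsilon.\tag{7}$$
If $\varepsilon\ge1$, then $W$ has diameter at most $6\varepsilon$, and we are done.

Otherwise put $r=\varepsilon^{1/s}$, and attach to each pair the number $q=p+4r^{s-2}x$. These numbers lie in an interval of length $6r^{s-2}$. If $x'-x\ge r$, then (7) gives
$$p'-p\ge-4(x'-x)^{s-1}\ge-4r^{s-2}(x'-x),$$
that is, $q'\ge q$.

Group the pairs according to the interval $[jr,(j+1)r)$ containing $x$. There are at most $2/r$ nonempty groups. Let $o_j$ be the oscillation of $q$ in group $j$. Treating even and odd $j$ separately, the monotonicity just proved gives $\sum o_j\le12r^{s-2}$. By (7), the oscillation of $v$ in group $j$ is at most $ro_j+4\varepsilon$. The measure in question is therefore at most $\sum(ro_j+6\varepsilon)\le24r^{s-1}$. ∎

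The next proof uses a least supersolution. This corresponds to the limit of the one-sided "raising" operations of Schulman and Sinclair [9], to whom that device is due.

**Lemma 7.** *Let $z$ be as in Theorem 4, let $w\sim z$ on $X\times Y$, and suppose that $|\operatorname{out}_w-\operatorname{in}_w|\le2\eta$ at every vertex, where $\eta>0$. Then every function obtained from $w$ by leveling steps lies within $C\max(\eta,\eta^{(s-1)/(s+1)})$ of $w$, with $C$ absolute.*

*Proof.* For a function $v$ on the vertices put
$$w^v(a\to b)=w(a\to b)+v(b)-v(a),\qquad Lv(a)=\operatorname{mid}_b\big(w(a\to b)+v(b)\big).$$
The operator $L$ is monotone, and $2(Lv-v)=\operatorname{out}_{w^v}-\operatorname{in}_{w^v}$. A leveling step applied to $w^v$ replaces $v$ by $Lv$ on one of the two sides.

Call $v$ a *supersolution* if $Lv\le v$. A level function equivalent to $w$ exists, so after adding a constant we have a nonnegative supersolution. From now on let $v$ be the pointwise infimum of all nonnegative supersolutions. By monotonicity it is itself one. Moreover $Lv(a)=v(a)$ wherever $v(a)>0$, since otherwise $v(a)$ could be lowered.

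Put $\delta=\max v$. The successive levelings of $w$ have the form $w^u$, starting from $u=0$, and by induction $u\le v\le\delta$. The same argument applied to $-w$ bounds $u$ from below. So it suffices to prove the stated bound for $\delta$.

We may assume $\delta\ge\eta$. Put $\varepsilon=4\sqrt{\delta\eta}$, fix $t\in(0,\delta)$, and let
$$U=\{v>t\},\qquad\lambda=\max_U\operatorname{out}_{w^v}=\max_U\operatorname{in}_{w^v}.$$

*(i) Some edge of $w^v$-weight $\lambda$ leads from $U$ to its complement.*

Suppose not. Let $U_0$ be the set of $a\in U$ with $\operatorname{out}_{w^v}(a)=\lambda$. Each vertex of $U_0$ has an outgoing edge of weight $\lambda$. Every such edge ends in $U$, and hence in $U_0$, because $\operatorname{in}_{w^v}=\operatorname{out}_{w^v}$ on $U$.

Take a terminal strongly connected component $K$ of the directed graph formed by these edges. Every vertex of $K$ has an incoming and an outgoing edge of weight $\lambda$ within $K$, and every edge leaving $K$ has weight less than $\lambda$. Lower $v$ by a small constant on $K$. On $K$ we still have $\operatorname{out}=\lambda\le\operatorname{in}$. Off $K$, the value of $v$ is unchanged and $Lv$ does not increase. This contradicts the minimality of $v$.

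*(ii) We have $\operatorname{out}_w\le\lambda+\varepsilon$ on $U$.*

Suppose that $a_0\in U$ and $\operatorname{out}_w(a_0)=\lambda+G$ with $G>\varepsilon\ge4\eta$. Choose $a_1,a_2,\dots$ so that $w(a_i\to a_{i-1})=\operatorname{in}_w(a_{i-1})$. The hypothesis on $w$ gives, by induction,
$$w(a_i\to a_{i-1})\ge\lambda+G-2i\eta .$$
If $a_{i-1}\in U$, the same edge has $w^v$-weight at most $\lambda$, so $v(a_i)-v(a_{i-1})\ge G-2i\eta$. Thus for $1\le i\le k=\lfloor G/(4\eta)\rfloor$ the vertices stay in $U$, and each step raises $v$ by at least $G/2$. This gives $\delta\ge kG/2\ge G^2/(16\eta)>\delta$, a contradiction.

Now let $a\to b$ be the edge in (i). By (ii),
$$\lambda<\lambda+v(a)-v(b)=w(a\to b)\le\operatorname{out}_w(a)\le\lambda+\varepsilon .$$
Hence $v(b)\le t<v(b)+\varepsilon$. Also $b$ is an $\varepsilon$-maximizer of $w(a\to\cdot)$ and a maximizer of $w(a\to\cdot)+v$.

If $a\in X$, then $w(a\to\cdot)$ equals $z(a,\cdot)$ plus a fixed function on $Y$, up to a constant. So $t$ lies in the neighborhood described in Lemma 6. If $a\in Y$, the same holds with $-z$ in place of $z$ and the variables exchanged. Neither neighborhood depends on $t$, so together they cover $(0,\delta)$. Therefore
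$$\delta\le48\max(\varepsilon,\varepsilon^{1-1/s}).$$
Substituting $\varepsilon=4\sqrt{\delta\eta}$ gives $\delta\le192^2\max(\eta,\eta^{(s-1)/(s+1)})$. ∎

*Proof of Theorem 4.* On a finite grid, $z_n$ has $\operatorname{out}=\operatorname{in}$ on $V_n$, and $|\operatorname{out}-\operatorname{in}|=2|g_{n+1}|$ on $V_{n+1}$. By Lemma 5 we may apply Lemma 7 with $w=z_n$ and $\eta=4/\sqrt n$. This gives
$$\|z_m-z_n\|\le Cn^{-(s-1)/(2s+2)}\qquad(m\ge n).\tag{8}$$
Take $X=Y=\{0,1/M,\dots,1\}$. All the iterates on $R$ are uniformly continuous. By induction on $m$, the $m$th iterate on the grid therefore differs from the restriction of the $m$th iterate on $R$ by $o(1)$ as $M\to\infty$. So (8) holds on $R$. The sequence $(z_m)$ is thus Cauchy, and letting $m\to\infty$ proves the theorem. ∎

By Theorems 3 and 4, the best exponent for $\|z_n-z_\infty\|$ on this class lies between $(s-1)/(2s+2)$ and $(s-1)/2$. We leave its value open.
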